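# THE MEMORY NEEDED TO ACCELERATE TRANSLATION-INVARIANT ASYNCHRONOUS ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the periodic finite difference system $(\mu^2-\Delta)u=f$, with condition number $\kappa\asymp\mu^{-2}$, we study all stationary, translation-invariant linear iterations that converge to the exact solution under arbitrary componentwise delays. In dimension two or more, a nearest-neighbour method of this kind storing $m$ numbers per grid point has convergence factor at least $1-C^m/\kappa$, even when it is run synchronously. Longer stencils with a bounded number of coefficients gain only a bounded factor over the Jacobi method. The exponential dependence on $m$ is sharp: $O(\log\kappa)$ numbers per grid point give the factor $1-c/\sqrt\kappa$ per asynchronous round. If pairs of numbers can be read and written atomically, the obstruction disappears. For every $\varepsilon>0$, a bounded number of pairs per grid point then gives the factor $1-c\kappa^{-1/2-\varepsilon}$.

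**Key words:** Asynchronous multisplitting iteration, Relaxed method, Acceleration, Lower bound, Convergence theory.

## 1. Introduction

Chazan and Miranker [5] proved that a linear iteration converges under all componentwise delays exactly when the entrywise absolute value of its matrix has spectral radius less than one. Asynchronous multisplitting methods [4, 17] are analysed through the related condition of contraction in a weighted maximum norm; see [11] for a survey. Bai [1] unified these methods in the GAMI-method

$$x^{p+1}=\sum_{i\in J(p)}E^{-1}E_i\Big[E\,T_{p,i}\big(x^{s^{(i)}(p)}\big)+(I-E)\,x^{t^{(i)}(p)}\Big]+\sum_{i\notin J(p)}E^{-1}E_i\,x^p ,$$

where $E=\sum_iE_i$. He proved convergence for $E<2I/(1+\beta)$, where $\beta$ is the contraction factor of the operators $T_{p,i}$.

The second delay $t$ makes this scheme a candidate for acceleration. Take the Jacobi operator of a symmetric problem, $E=\omega I$, $s(p)=p$ and $t(p)=p-1$. The result is the second order Richardson method, whose best parameter improves the rate from order $1-\beta$ to order $\sqrt{1-\beta}$ [12]. That parameter lies outside Bai's range, within which the rate remains $O(1-\beta)$.

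Later work meets the same limitation. Chow, Frommer and Szyld [7] found that the parameters for which they could prove asynchronous convergence of second order Richardson exclude the optimal ones. The totally asynchronous momentum method of Pond, Zhao and Hale [14] also has a guaranteed rate of Jacobi order on the problem considered below.

On the other hand, lifted Markov chains [6, 9] accelerate averaging on a grid with nonnegative coefficients and a bounded number of states per node. Min-sum splitting [16] does so with coefficients of both signs. One may therefore ask whether some other choice of history terms, splittings or auxiliary unknowns combines acceleration with convergence under all delays.

In this paper we answer this question for stationary, translation-invariant linear methods that solve the periodic model problem exactly.

1. In dimension $d\ge2$, a nearest-neighbour method with $m$ numbers per grid point that converges under all componentwise delays is at most $C^m$ times faster than the Jacobi method. This concerns its asymptotic rate with no delays at all. For stencils of unrestricted range, the gain is bounded in terms of the number of nonzero coefficients (Theorem 4.1).
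2. Every gain $L$ up to order $\sqrt\kappa$ is attained with $O(\log 2L)$ numbers per grid point (Theorem 5.1). Thus $\Theta(\log\kappa)$ numbers are necessary and sufficient for the square-root rate when $d\geq 2$. Two suffice without asynchrony, and two suffice when $d=1$.
3. If pairs of numbers are atomic, bounded memory gives every exponent above $1/2$ (Theorem 6.1). Hence the componentwise and block models of asynchrony differ by a power of $\kappa$.

The lower bound combines Gaussian elimination with potential theory on the complex zero set of the symbol. The first construction uses the approximate factorization of Douglas and Rachford [10], with a geometric parameter sequence as in ADI methods. The second combines defect correction with a discrete form of Bernstein's method for gradient estimates.

## 2. Description of the Stencil Methods

Let $z_j$ be the unit shift in direction $j$ on the periodic grid $\mathbb Z_N^d$, and put $H_j=2-z_j-z_j^{-1}$. The model problem is

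$$a(z)u=f,\qquad a(z)=\mu^2+H_1+\cdots+H_d,\qquad 0<\mu\le1. \tag{2.1}$$

For $\mu=1/N$ this is the usual scaled discretization of $1-\Delta$ on the unit torus. We also regard the $z_j$ as complex variables, and write $\mathbf 1=(1,\dots,1)$.

**Stencil method.** *Each grid point holds a vector $y\in\mathbb R^m$ of $m$ registers. The update and the output are*

$$y\leftarrow M(z)y+\mathbf b(z)f,\qquad u=\mathbf e(z)^Ty, \tag{2.2}$$

*where $M(z)=\sum_kM_kz^k$, $\mathbf b$ and $\mathbf e$ are real Laurent polynomials, which may depend on $\mu$ in any way.*

The method has *range* $R\ge1$ if $M_k=0$ for $|k|_\infty>R$. It is *nearest-neighbour* if only the monomials $1$ and $z_j^{\pm1}$ occur. Old iterates and overlapping copies of unknowns count as registers.

The method is *consistent* if

$$a\,\mathbf e^T\operatorname{adj}(I-M)\,\mathbf b=\det(I-M)\not\equiv0. \tag{2.3}$$

For a convergent method this says that the limit of $u$ solves (2.1) for all $f$ and $N$. Since (2.3) is an identity of Laurent polynomials, it already follows from correctness on one grid with $N$ larger than twice their degree.

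To describe asynchronous execution, divide the registers into blocks, and call one block at one grid point a *component*. At step $p$, the components $i\in J(p)$ are updated by (2.2), and component $i$ reads component $j$ from the iterate with index $s_j^{(i)}(p)\le p$. Every component is updated infinitely often, and $s_j^{(i)}(p)\to\infty$. With blocks of size one, this is the GAMI-method with coordinate projections as weights.

Put $P=\sum_k|M_k|$, and call the method *safe* if $\rho(P)<1$. For $N>2R$, the absolute value of the iteration matrix has spectral radius $\rho(P)$. By [5], safety is therefore equivalent to convergence for all schedules and starting vectors when the blocks have size one.

For general blocks we use norms on $\mathbb R^m$ that are maxima of positive multiples of the Euclidean norms of the blocks. The method is a *$\beta$-contraction*, $\beta<1$, if in one such norm

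$$\Big\|\sum_kM_ky_k\Big\|\le\beta\max_k\|y_k\|\qquad\text{for all vectors }y_k. \tag{2.4}$$

For blocks of size one, this is the contraction hypothesis of [1, Theorem 4.1], and it implies $\rho(P)\le\beta$.

A *round* lasts until every component has been updated and no later step reads a value older than these updates. Under (2.4), the standard induction [1, 11] shows that the error after $l$ rounds is at most $\beta^l$ times the initial error. Here the error is measured by the maximum over the grid of the norm in (2.4).

The Jacobi method has $1-\beta=\mu^2/(2d+\mu^2)$. Every consistent nearest-neighbour $\beta$-contraction satisfies

$$1-\beta\le\mu. \tag{2.5}$$

Indeed, $a(e^s,1,\dots,1)=0$ for some $0<s\le\mu$. By (2.3), $M$ has the eigenvalue $1$ at this point, so $1\le\beta e^s$.

## 3. Preliminary Knowledge

Except in statements about blocks, $\|\cdot\|$ denotes the maximum norm or its induced matrix norm. Inequalities between matrices are entrywise. The first two lemmas serve the lower bound, and the other two serve the constructions.

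**Lemma 3.1.** *Let $B$ be a complex $m\times m$ matrix with $|B|\le P$, where all row sums of $P$ are less than one. Put $G=(I-B)^{-1}$, $g_i=|G_{ii}|$ and $\delta_i=|1-b_{ii}|$. Then*

(i) *$\sum_{l\ne j}p_{jl}<\delta_j$ and $1\le2\delta_jg_j$;*

(ii) *$g_ip_{ij}\le2\delta_jg_j$ for $i\ne j$;*

(iii) *$B$ has an eigenvalue $\lambda$ with $|1-\lambda|\le3^m/\|G\|$.*

*Proof.* The first inequality follows from $\delta_j\ge1-p_{jj}$. For $l\ne i$ we have $G_{li}=\sum_kb_{lk}G_{ki}$, so the largest modulus in column $i$ of $G$ is $g_i$. The diagonal entries of $(I-B)G=I$ now give

$$g_i\Big(1-\sum_kp_{ik}\Big)\le1\le2\delta_ig_i. \tag{3.1}$$

This proves (i).

Let $g_i^{(j)}$ be the analogue of $g_i$ after row and column $j$ are deleted. Applying (3.1) to the submatrices gives $g_i^{(j)}p_{ij}\le1\le2\delta_jg_j^{(i)}$. By Cramer's rule, $g_ig_j^{(i)}=g_jg_i^{(j)}$. These relations imply (ii).

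For (iii) we use the familiar device of a Blaschke product; compare [8]. For each eigenvalue $\lambda_k$, put

$$\phi_k(\zeta)=\frac{(\zeta-\lambda_k)(1-\bar\lambda_k)}{(1-\bar\lambda_k\zeta)(1-\lambda_k)},\qquad 
\psi_k(\zeta)=\frac{1-\phi_k(\zeta)}{1-\zeta}=\frac{1-|\lambda_k|^2}{(1-\lambda_k)(1-\bar\lambda_k\zeta)}.$$

The moduli of their Taylor coefficients sum to at most $3$ and $2/|1-\lambda_k|$, respectively. The Cayley–Hamilton theorem gives $\prod_k\phi_k(B)=0$. Hence $G=\sum_k\psi_k(B)\prod_{l<k}\phi_l(B)$, and (iii) follows from $\|B\|<1$. ∎

The *Riesz mass* of a subharmonic function on a set is the mass that $\frac1{2\pi}$ times its Laplacian gives to that set [15].

**Lemma 3.2.** *There is an absolute constant $c_0\in(0,1/2)$ with the following property. Let $y\not\equiv0$ be holomorphic near $\rho/2\le|t|\le2\rho$, with values in $\mathbb C^m$. Suppose that $\log\|y\|$ has Riesz mass at most $c_0$ in the open annulus, and that a subvector $y_S$ satisfies $\|y_S\|\ge(1-c_0)\|y\|$ on $|t|=\rho$. Then a single index $j\in S$ satisfies $|y_j|\ge\|y\|/2>0$ on the whole circle $|t|=\rho$.*

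*Proof.* We may take $\rho=1$. Write $\log\|y\|=h-w$, where $h$ is harmonic and $w\ge0$ is a Green potential. The Green function with pole $s$ is at most $\log(4/|t-s|)$, whose mean on the unit circle is at most $\log4$. So $w(t_0)\le c_0\log4$ at some point $t_0$ of this circle.

Choose $j\in S$ with $|y_j(t_0)|\ge(1-c_0)\|y(t_0)\|$. On the universal cover of the annulus, $|y_j|e^{-h}$ is the modulus of a holomorphic function bounded by one. At $t_0$ it is at least $(1-c_0)4^{-c_0}$. The unit circle has a fixed finite hyperbolic length. For small $c_0$, the Schwarz–Pick lemma therefore gives $|y_j|e^{-h}\ge1/2$ along it. Finally, $e^h\ge\|y\|$. ∎

For the constructions, fix $\beta=1-\theta\in[1/2,1)$. A *module* for a rational function $F(z)$, with *gain* $g$, is a nearest-neighbour rule $y\leftarrow M(z)y+\mathbf b(z)x$ with scalar input $x$ and output $\mathbf e^Ty$, where $\mathbf e$ is constant. We require $\mathbf e^T(I-M)^{-1}\mathbf b=F$ and, in a block norm as above,

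$$\Big\|\sum_k(M_ky_k+\mathbf b_kx_k)\Big\|\le\beta\max_k\max\{\|y_k\|,|x_k|\},\qquad|\mathbf e^Ty|\le g\|y\|.$$

For $\ell\ge1$, put $r=1-1/\ell$ and

$$\gamma^\pm(z_j)=\frac{1-r}{1-rz_j^{\pm1}}.$$

We call $\gamma^\pm(z_j)$ and $z_j^{\pm1}\gamma^\pm(z_j)$ the *elementary factors of length $\ell$*. Those of length one are $1$ and $z_j^{\pm1}$. With $\tau=\ell(\ell-1)$ we have

$$\gamma(z_j):=\gamma^+(z_j)\gamma^-(z_j)=(1+\tau H_j)^{-1},\qquad \ell\le1+\sqrt\tau. \tag{3.2}$$

**Lemma 3.3.** (i) *An elementary factor of length $\ell<1/\theta$ has a one-register module with gain $(1-\theta\ell)^{-1}$.*

(ii) *Modules for $F$ and $F'$ with gains $g$ and $g'$ give modules for $F+F'$, $FF'$ and $cF$ with gains $g+g'$, $gg'$ and $|c|g$. No further registers are needed, and the blocks are unchanged.*

(iii) *Suppose that $1=U+aQ$, where $U$ and $Q$ have modules with gains $g<1$ and $g'$. Their registers then form a consistent nearest-neighbour $\beta$-contraction. Started from zero, its output has error at most $\Lambda\beta^l\|f\|$ after $l$ rounds, where $\Lambda=g'/(1-g)$.*

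*Proof.* For (i), use $y\leftarrow rz_j^{\pm1}y+(\beta-r)x$, with $x$ shifted if necessary. The output is $(1-r)y/(\beta-r)$.

For a sum, run both modules on the same input and add their outputs. For a product, feed the first output, divided by $g$, to the second module, and multiply the second output by $g$. In both cases take the maximum of the two norms. For $cF$, rescale the output.

For (iii), let $y$ and $y'$ be the two states, and let $u$ be the sum of the two outputs. Feed $u$ to the module for $U$ and $f$ to the module for $Q$. Use the norm $\max\{\|y\|,\Lambda\|y'\|\}$. It bounds $|u|$, so (2.4) holds.

At the fixed point, $(1-U)u=Qf$. Since $|U(\mathbf 1)|\le g<1$, the function $1-U=aQ$ is not identically zero, and consistency follows. The fixed point satisfies $\|y'\|\le\|f\|$ and $\|y\|\le\|u\|\le\Lambda\|f\|$, which gives the error bound. ∎

When $d=1$, (3.2) with $\tau=\mu^{-2}$ gives $a^{-1}=\mu^{-2}\gamma^+\gamma^-$. Two registers then yield a safe method with $1-\rho(P)=1/\ell\asymp\mu$. So the lower bound below must use the second dimension.

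The next lemma is a discrete analogue of the Li–Yau inequality [13], in a form that can be realized by modules.

**Lemma 3.4.** *Let $\tau>0$, $H=2-z-z^{-1}$ and $\gamma=(1+\tau H)^{-1}$. For each $n\ge1$, the function*

$$Z_n=(1/n-\tau H)\gamma^{n+1}=(1+1/n)\gamma^{n+1}-\gamma^n$$

*is a polynomial with nonnegative coefficients in $z,z^{-1},\gamma^+,\gamma^-$. Its degree is bounded in terms of $n$ alone.*

*Proof.* Call such polynomials positive, and put $\mathcal D=z\,d/dz$. We have

$$\sum_{x\ge1}r^xz^x=(\ell-1)z\gamma^+,\qquad \mathcal D\gamma^+=(\ell-1)z(\gamma^+)^2.$$

Consequently $\sum_{x\in\mathbb Z}q(|x|)r^{|x|}z^x$ is positive whenever the polynomial $q$ has nonnegative coefficients. Its degree is at most $2\deg q+2$.

For $x\ge0$, the coefficient of $z^{\pm x}$ in $\gamma^n$ is

$$(1-r)^{2n}r^x\sum_{l\ge0}\binom{n-1+l}{n-1}\binom{n-1+l+x}{n-1}r^{2l}.$$

This has the required form, with $\deg q=n-1$. Hence $\mathcal D^2\gamma^n$ is positive. The same formula shows that $Z_1$ has coefficients $c^2(2|x|+c)r^{|x|}$, where $c=(1-r)/(1+r)$. So $Z_1$ is positive.

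Using $(\mathcal DH)^2=H(H-4)$, $\mathcal D^2H=H-2$ and $\tau H\gamma=1-\gamma$, we find

$$\mathcal D^2\gamma^n=n(n+1)(4\tau+1)\gamma^{n+2}-n(2n+1)(2\tau+1)\gamma^{n+1}+n^2\gamma^n .$$

Equivalently,

$$n(n+1)^2(4\tau+1)Z_{n+1}=(n+2)\big(\mathcal D^2\gamma^n+n^2Z_n\big)+n(2n\tau-1)\gamma^{n+1}.$$

If $2n\tau\ge1$, this completes the induction step. Otherwise substitute

$$Z_n=(1/n-2\tau)\gamma^{n+1}+\tau(z+z^{-1})\gamma^{n+1}.$$

The coefficient of $\gamma^{n+1}$ becomes $n(n+1)(1-2n\tau)>0$, so $Z_{n+1}$ is again positive. ∎

## 4. Lower Bound for the Convergence Factor

For $d\ge2$, the zero set of $a$ contains a complex curve that stays close to a disc centred at $z=\mathbf 1$. Consistency makes $I-M$ singular along this curve. The following lemma transfers that information to the centre of the disc. Its proof eliminates one register at each of $m$ suitable scales.

**Lemma 4.1.** *There is an absolute constant $K$ with the following property. Let $P\ge0$ be an $m\times m$ matrix with row sums less than one. Let $B(t)$ be holomorphic for $|t|\le r_0$, with*

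$$|B(0)|\le P,\qquad|B(t)-B(0)|\le(|t|/r_0)P.$$

*Let $\nu\ge m$, and let $y\not\equiv0$ be holomorphic on the annulus $K^{-\nu}r_0\le|t|\le r_0$. Suppose that on this annulus $\log\|y\|$ has Riesz mass at most $\nu$ and $\|(I-B(t))y(t)\|\le\eta\|y(t)\|$. Then*

$$\eta\,\|(I-B(0))^{-1}\|\ge K^{-m}.$$

*Proof.* Put $G=(I-B(0))^{-1}$, $g_i=|G_{ii}|$ and $\epsilon_k=9^k\eta\|G\|$. Suppose that the conclusion fails. If $K\ge18/c_0$, then $\epsilon_k\le c_0/2$ for $0\le k\le m$.

Put $q=40/c_0$, and consider the radii $\rho=q^{-n}r_0$ for $1\le n\le m+\lfloor\nu/c_0\rfloor$. The annuli $\rho/2<|t|<2\rho$ are disjoint. We take $K$ so large that all the circles $|t|=\rho/40$ lie in the domain of $y$. At least $m$ of the annuli carry Riesz mass at most $c_0$. Denote $m$ such radii by $\rho_1>\cdots>\rho_m$, and set $r_k=\rho_k/20$. Then $\rho_{k+1}\le c_0r_k/2$ for $0\le k<m$.

For $k=0,\dots,m$ we construct a set $S$ of $m-k$ indices and $S\times S$ matrices $B^S(t)$ and $P^S$ with three properties:

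(a) $B^S$ and $P^S$ satisfy the hypotheses on $B$ and $P$, with $r_k$ in place of $r_0$, and $(I-B^S(0))^{-1}=G_{SS}$;

(b) the residual $\xi=(I-B^S(t))y_S$ satisfies $|\xi_i|\le\epsilon_k\|y\|/g_i$;

(c) $\|y_S\|\ge(1-|t|/r_k-\epsilon_k)\|y\|$.

Properties (b) and (c) are required in the domain of $y$ for $|t|\le r_k$. All three hold for $k=0$. For $k=m$ the set $S$ is empty, and (c) forces $y=0$ on $|t|=r_m/2$. This contradicts $y\not\equiv0$, so it remains to give the induction step.

Write $b_{il}$ and $p_{il}$ for the entries at stage $k$, and put $\rho=\rho_{k+1}$. By (c) and Lemma 3.2, some $j\in S$ has $|y_j|\ge\|y\|/2>0$ on $|t|=\rho$. Put $\delta=|1-b_{jj}(0)|$. Row $j$ reads

$$(1-b_{jj}(t))y_j=\sum_{l\ne j}b_{jl}(t)y_l+\xi_j. \tag{4.1}$$

By (a), (b) and Lemma 3.1(i), the right side has modulus at most $(2\delta+2\delta\epsilon_k)\|y\|\le3\delta\|y\|$. Hence $|1-b_{jj}(t)|\le6\delta$ on $|t|=\rho$. With $s=|t|/\rho$, the Schwarz lemma gives $|b_{jj}(t)-b_{jj}(0)|\le7s\delta$ inside this circle.

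Now let $|t|\le r_{k+1}$, so that $s\le1/20$. Then

$$|1-b_{jj}(t)|\ge\frac\delta2,\qquad
\Big|\frac1{1-b_{jj}(t)}-\frac1{1-b_{jj}(0)}\Big|\le\frac{14s}\delta,\qquad
|b_{il}(t)-b_{il}(0)|\le sp_{il}.$$

On $S'=S\setminus\{j\}$ define

$$b'_{il}=b_{il}+\frac{b_{ij}b_{jl}}{1-b_{jj}},\qquad p'_{il}=p_{il}+\frac{p_{ij}p_{jl}}\delta.$$

By Lemma 3.1(i), the row sums of $P'$ remain less than one. Clearly $|B'(0)|\le P'$. Since $(1+s)^2(1+14s)-1\le20s$, we also have

$$|B'(t)-B'(0)|\le20sP'=(|t|/r_{k+1})P'.$$

The matrix $I-B'(0)$ is a Schur complement, so its inverse is $G_{S'S'}$. This proves (a).

The new residual is $\xi'_i=\xi_i+b_{ij}\xi_j/(1-b_{jj})$. Lemma 3.1(ii), applied to $B^S(0)$, yields

$$|\xi'_i|\le\epsilon_k\|y\|\Big(\frac1{g_i}+\frac{4p_{ij}}{\delta g_j}\Big)\le\frac{9\epsilon_k\|y\|}{g_i}.$$

This proves (b).

Finally, (4.1) gives $|y_j|\le(1+s)(1+14s)\|y_{S'}\|+4\epsilon_k\|y\|$. Thus $\|y_S\|\le\|y_{S'}\|+(16s+4\epsilon_k)\|y\|$. Together with (c) at stage $k$, this gives

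$$\|y_{S'}\|\ge(1-17s-5\epsilon_k)\|y\|,$$

which implies (c) at stage $k+1$. ∎

**Theorem 4.1.** *Let $d\ge2$, and let the stencil method (2.2) be consistent and safe.*

(i) *If it has $m$ registers and range $R$, then $M(\mathbf 1)$ has an eigenvalue $\lambda$ with*

$$|1-\lambda|\le C^{mR}\mu^2,$$

*where $C$ is an absolute constant.*

(ii) *If the matrices $M_k$ have at most $W$ nonzero entries in total, then $M(\mathbf 1)$ has an eigenvalue $\lambda$ with $|1-\lambda|\le C(W)\mu^2$. Here $C(W)$ depends only on $W$, and not on the range.*

*In both cases $\lambda$ is an eigenvalue of the synchronous iteration matrix on every grid.*

*Proof.* The last assertion follows by considering grid functions that are constant in space.

Setting $z_3=\cdots=z_d=1$ preserves $M(\mathbf 1)$ and does not increase $P$, $R$ or $W$. So we may assume $d=2$. We shall use only two facts: $\rho(P)<1$, and $\det(I-M)$ vanishes on

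$$V=\{z\in(\mathbb C\setminus\{0\})^2:a(z)=0\}.$$

After a positive diagonal similarity, all row sums of $P$ are less than one.

The curve $V$ is a double cover of the punctured $z_1$-plane. It has four simple branch points, given by $z_1+z_1^{-1}\in\{2+\mu^2,6+\mu^2\}$. It is therefore irreducible, and its smooth completion has genus one.

(i) The matrix $I-M$ is singular over the function field of $V$. Cramer's rule gives a null vector $Y(z)$, not identically zero on $V$, whose entries are zero or signed minors of $I-M$. These are Laurent polynomials with exponents of modulus at most $mR$.

Let $\Psi(z_1)$ be the sum of $\log\|Y(z_1,z_2)\|$ over the two roots $z_2$ of $a=0$. This function is subharmonic for $z_1\ne0$. Since $|z_2|^{\pm1}=O(|z_1|+|z_1|^{-1})$ on $V$,

$$\Psi(z_1)\le4mR\,\big|\log|z_1|\big|+O(1).$$

The circular means of $\Psi$ are convex in $\log|z_1|$, with slopes between $-4mR$ and $4mR$. Hence the total Riesz mass of $\Psi$ is at most $\nu=8mR$.

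For $|t|\le1$, put $\zeta(t)=\exp(2\operatorname{arsinh}(t/2))$. This function is univalent, and

$$2-\zeta-\zeta^{-1}=-t^2,\qquad|(\log\zeta)'|\le2.$$

Put $r_0=1/(8R)$ and $B(t)=M(\zeta(t),\zeta(it))$. Then $B(0)=M(\mathbf 1)$, and $|B(t)-B(0)|\le(|t|/r_0)P$ for $|t|\le r_0$.

Let $r_*=K^{-\nu}r_0$. If $2\mu\ge r_*$, every eigenvalue satisfies $|1-\lambda|\le2\le8\mu^2/r_*^2$, and we are done. Otherwise, on $r_*\le|t|\le r_0$, define

$$t'=it\sqrt{1-\mu^2/t^2},\qquad y(t)=Y(\zeta(t),\zeta(t')).$$

The two points $(\zeta(t),\zeta(\pm t'))$ lie on $V$. Thus $\Psi(\zeta(t))$ is the sum of $\log\|y(t)\|$ and another subharmonic function. It follows that $\log\|y\|$ has Riesz mass at most $\nu$. Irreducibility gives $y\not\equiv0$.

Since $|t'-it|\le\mu^2/|t|$, we have

$$\|M(\zeta(t),\zeta(t'))-B(t)\|\le\eta:=6R\mu^2/r_*.$$

Therefore $\|(I-B(t))y\|\le\eta\|y\|$. Lemmas 4.1 and 3.1(iii) give an eigenvalue of $M(\mathbf 1)$ with $|1-\lambda|\le(3K)^m\eta\le C^{mR}\mu^2$.

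(ii) Deleting the zero rows of $M$ and the corresponding columns, we may assume $m\le W$. Let $k^{(1)},\dots,k^{(W)}$ be the offsets of the nonzero entries. Then

$$\det(I-M)=\sum_{A\subset\{1,\dots,W\}}c_Az^{k(A)},\qquad k(A)=\sum_{i\in A}k^{(i)},$$

where the numbers $c_A$ do not depend on the offsets. Partition the nonzero terms into minimal subsums that vanish on $V$.

We use the theorem of Brownawell–Masser [3] and Voloch [18] in the following form. Let $n$ nonzero rational functions on a smooth complex projective curve of genus one have all their zeros and poles in a set $\Sigma$. Suppose that their sum vanishes and no proper subsum does. Then the quotient of any two has degree at most $\frac12(n-1)(n-2)|\Sigma|$.

In our case $\Sigma$ consists of the four points at infinity, where $(z_1,z_2)$ has orders $(\pm1,\pm1)$. So $z^k$ has degree $|k_1+k_2|+|k_1-k_2|\ge|k|_\infty$. Within each minimal subsum we obtain

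$$|k(A)-k(A')|_\infty\le2\cdot4^W.$$

Prescribing these differences gives an integer linear system for the offsets. It belongs to a finite list of systems that depends only on $W$. Choose one integer solution of every solvable system on the list. All chosen solutions are bounded by some $R(W)$.

Replace the actual offsets by the chosen solution. Each minimal subsum is multiplied by a monomial, so the determinant still vanishes on $V$. The matrix $M(\mathbf 1)$ is unchanged, and $P$ does not increase. The proof of (i) now applies with range $R(W)$. ∎

## 5. Acceleration with Logarithmic Memory

**Theorem 5.1.** *For each $d\ge1$ there are constants $c,C>0$ with the following property. For $0<\mu\le1$ and $1\le L\le1/\mu$, there is a consistent nearest-neighbour stencil method with nonnegative coefficients and at most $C\log(2L)$ registers which, with blocks of size one, is a $\beta$-contraction for*

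$$\beta=1-cL\mu^2.$$

*Started from zero, its output has error at most $2\mu^{-2}\beta^l\|f\|$ after $l$ rounds.*

*Proof.* Choose $n=n(d)$ so large that

$$\alpha=\frac2n,\qquad\omega=\frac1{1-(d-1)\alpha},\qquad\sigma=1-2d^2\alpha^2$$

satisfy $1\le\omega\le2$, $\sigma>0$ and $\sigma^{n+1}\ge2^{-1/4}$. All constants below depend only on $d$. Put $\theta=cL\mu^2$, where $c$ will be small.

If $L^2<n/4$, apply Lemma 3.3(iii) to the Jacobi splitting $Q=(2d+\mu^2)^{-1}$, $U=Q\sum_j(z_j+z_j^{-1})$. It gives $\Lambda=(\mu^2-\theta(2d+\mu^2))^{-1}\le(1+Cc)\mu^{-2}$. Assume from now on that $L^2\ge n/4$.

For $k\ge1$, define

$$\tau_k=\frac1n2^{\lfloor(k-1)/(n+1)\rfloor},\qquad h_k(z)=\prod_{i=1}^k(1+\tau_iH)^{-1},\qquad\Gamma_k=\prod_{j=1}^dh_k(z_j),$$

and put $h_0=\Gamma_0=1$. Thus the parameters come in groups of $n+1$ equal values, doubling from one group to the next. Let $k_*$ be the last index with $\tau_k\le\alpha^2L^2$. Then

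$$\tau_{k_*}\asymp L^2,\qquad k_*=O(\log2L),\qquad\tau_k\mu^2\le\alpha^2\quad(k\le k_*).$$

Put $k'=\max\{0,k-2n-2\}$. We claim that $(\alpha-\tau_kH)h_k$ equals $h_{k'}$ times a nonnegative polynomial of bounded size in elementary factors of length at most $1+\sqrt{\tau_k}$.

In the first group this follows from $\alpha-\tau_kH=(z+z^{-1})/n$. In any later group, $h_k/h_{k'}$ contains $(1+\tau H)^{-n-1}$ with $\tau=\tau_k/2$. Since $\alpha-\tau_kH=2(1/n-\tau H)$, the claim follows from Lemma 3.4.

For $1\le k\le k_*$, consider

$$F_k=\Gamma_{k-1}-\omega\tau_ka\Gamma_k-\sigma\Gamma_k.$$

Writing $t_j=1+\tau_kH_j$, we have $F_k=\Phi(t)\Gamma_k$, where

$$\Phi(t)=\prod_jt_j+\omega\sum_j(1-t_j)-\omega\tau_k\mu^2-\sigma.$$

This polynomial is affine in each $t_j$, and it is nonnegative at the vertices of $[0,1+\alpha]^d$. Indeed, at a vertex with a zero coordinate, its first two terms sum to at least $\omega(1-(d-1)\alpha)=1$. At the remaining vertex they sum to

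$$(1+\alpha)^d-\omega d\alpha\ge1-2d(d-1)\alpha^2.$$

Both values are at least $\sigma+2\alpha^2\ge\sigma+\omega\tau_k\mu^2$.

By multilinear interpolation, $F_k$ is a nonnegative combination of products whose $j$-th factor is one of

$$t_jh_k(z_j)=h_{k-1}(z_j),\qquad(1+\alpha-t_j)h_k(z_j)=(\alpha-\tau_kH_j)h_k(z_j).$$

So $F_k/\Gamma_{k'}$ is a nonnegative polynomial of bounded size in elementary factors. Also $0\le F_k(\mathbf 1)\le1$.

Telescoping gives $1=U+aQ$, where

$$U=\sum_{k=1}^{k_*}\sigma^{k-1}F_k+\sigma^{k_*}\Gamma_{k_*},\qquad Q=\omega\sum_{k=1}^{k_*}\sigma^{k-1}\tau_k\Gamma_k .$$

Write both sums in Horner form with respect to the factors $\Gamma_k/\Gamma_{k-1}$. Lemma 3.3 then gives modules with nonnegative coefficients and $O(k_*)$ registers. Their gains $g$ and $g'$ are obtained by replacing each elementary factor by its gain.

In every monomial of $F_k$ or $\Gamma_k$, the lengths of the factors sum to $O(\sqrt{\tau_k})$. Since $\theta L\le c$, the gain of such a monomial is $1+O(\theta\sqrt{\tau_k})$. The numbers $\sigma^k\sqrt{\tau_k}$ grow by a factor of at least $2^{1/4}$ from one group to the next. Therefore

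$$g\le U(\mathbf 1)+C\theta\sigma^{k_*}L,\qquad g'\le(1+C\theta L)Q(\mathbf 1).$$

Moreover, $U(\mathbf 1)=1-\mu^2Q(\mathbf 1)$ and $Q(\mathbf 1)\ge\sigma^{k_*}L^2/C$. Hence

$$1-g\ge(1-Cc)\mu^2Q(\mathbf 1).$$

For small $c$ we obtain $g<1$ and

$$\Lambda=g'/(1-g)\le(1+Cc)\mu^{-2}. \tag{5.1}$$

Lemma 3.3(iii) completes the proof. ∎

Combining Theorems 4.1 and 5.1 with (2.5), and using the Jacobi method for small $m$, gives the complete trade-off.

**Corollary 5.1.** *Let $d\ge2$. Let $\theta_m(\mu)$ be the supremum of $1-\rho(P)$ over consistent, safe, nearest-neighbour stencil methods with at most $m$ registers. There are $c,C>0$, depending only on $d$, such that*

$$c\min\{e^{cm}\mu^2,\mu\}\le\theta_m(\mu)\le\min\{e^{Cm}\mu^2,\mu\}.$$

*In particular, for fixed $1/2\le s<1$, a rate of order $\kappa^{-s}$ requires, and is attained with, $\Theta(\log\kappa)$ registers as $\kappa\to\infty$.*

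The construction also treats weakly nonlinear systems with variable reaction terms.

**Corollary 5.2.** *Consider the system*

$$\sum_j(H_ju)(x)+\varphi_x(u(x))=f(x),$$

*where all difference quotients of the functions $\varphi_x$ lie in $[\mu^2/b,\mu^2]$ for some $b\geq 1$. It has a nearest-neighbour fixed point formulation with $O(\log(2/\mu))$ registers per grid point that contracts a weighted maximum norm by the factor $1-c(d,b)\mu$.*

*Proof.* Take $L=1/\mu$, and replace the input $f$ by $f+\mu^2u-\varphi(u)$. The added term has Lipschitz constant at most $(1-1/b)\mu^2$. By (5.1), this is at most $1/\Lambda$ when $c$ is small. The map is therefore a $\beta$-contraction in the norm used in Lemma 3.3(iii). The output at its fixed point solves the system. ∎

These operators satisfy the hypothesis of [1, Theorem 4.1], now with $1-\beta$ of order $\kappa^{-1/2}$.

## 6. Acceleration with Atomic Pairs

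We now allow blocks of size two. Strict convexity of the Euclidean norm lets one coordinate carry a difference quotient of the other, at only a quadratic cost in the contraction factor.

**Lemma 6.1.** *Let $X_1,\dots,X_q$, $q\ge2$, be elementary factors of length at most $\ell$, and suppose that $\delta=16\theta\ell\le1/2$. Put*

$$\Pi=\frac1q\sum_iX_i,\qquad\Omega=\frac\delta{1-(1-\delta)\Pi}.$$

*Then $\Omega$ and $(X_1-X_2)\Omega^2$ have modules with $q+1$ blocks of size two, and with gains $4$ and $16\sqrt{q\delta}$, respectively.*

*Proof.* Use blocks $Y,Y_1,\dots,Y_q\in\mathbb R^2$, with the Euclidean norm $|\cdot|$. The block $Y_i$ applies the module of Lemma 3.3(i) for $X_i$ to both coordinates of $Y$. Its update is a nonnegative combination of vectors with total weight $\beta$, so it satisfies the required bound. Its output is $V_i=g_iY_i$, where $g_i\le1+\delta/8$.

With $\eta^2=\delta/(4q)$ and $\bar V=\frac1q\sum_iV_i$, update $Y$ by

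$$Y\leftarrow(1-\delta)\left[\bar V+\eta\begin{pmatrix}0&0\\1&0\end{pmatrix}(V_1-V_2)\right]+\frac\delta4\begin{pmatrix}x\\0\end{pmatrix}.$$

If all $|V_i|\le1$, then

$$|V_1-V_2|^2\le2\sum_i|V_i-\bar V|^2\le2q(1-|\bar V|^2).$$

By the Cauchy–Schwarz inequality, the bracket has norm at most $\sqrt{1+2q\eta^2}\le1+\delta/4$. Thus, when $|x|\le1$ and all $|Y_i|\le1$, the new value of $Y$ has norm at most

$$(1-\delta)(1+\delta/8)(1+\delta/4)+\delta/4\le1-3\delta/8\le\beta.$$

At the fixed point, $V_i=X_iY$. The two coordinates of $Y$ are then

$$\frac14\Omega x\qquad\text{and}\qquad\frac{(1-\delta)\eta}{4\delta}(X_1-X_2)\Omega^2x.$$

Rescaling these coordinates gives the two modules. ∎

**Theorem 6.1.** *Let $d\ge1$ and $0<\varepsilon<1$. There are constants $m,c,C$, depending only on $d$ and $\varepsilon$, with the following property. For every $0<\mu\le1$ there is a consistent nearest-neighbour stencil method with at most $m$ registers, in blocks of size at most two, that is a $\beta$-contraction for*

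$$\beta=1-c\mu^{1+\varepsilon}.$$

*Started from zero, its output has error at most $C\mu^{-C}\beta^l\|f\|$ after $l$ rounds.*

*Proof.* The Jacobi method covers any range of $\mu$ bounded away from zero. So let $\mu\to0$ and $\theta=\mu^{1+\varepsilon}$. Implied constants depend only on $d$ and $\varepsilon$.

Call a function *admissible* if it has a module with $O(1)$ registers, blocks of size at most two, and gain $\mu^{-O(1)}$. Write $[F]=O(g)$ if $F=F'+aQ$, where $F'$ and $Q$ are admissible and the module for $F'$ has gain $O(g)$. Since $a$ is admissible, Lemma 3.3(ii) shows that these estimates can be added and multiplied a bounded number of times. By Lemma 3.3(iii), it suffices to prove $[1]=O(\mu^s)$ for some $s>0$.

Let $D$ stand for any of the $2d$ differences $z_j^{\pm1}-1$. Take $\ell\ge1$ with $\theta\ell\le1/32$. Apply Lemma 6.1 to the $q=2d+1$ factors $1$ and $X_j^\pm=z_j^{\pm1}\gamma^\pm(z_j)$, the latter of length $\ell$. Direct computation gives

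$$X_j^\pm-1=\ell D\gamma^\pm(z_j),\qquad\frac1{\gamma^\pm(z_j)}=1-(\ell-1)D,$$

$$2-X_j^+-X_j^-=\ell(2\ell-1)H_j\gamma(z_j).$$

We also have $\gamma(z_j)=1-\ell(\ell-1)H_j\gamma(z_j)$ and $\Omega^{-1}=1+\frac{1-\delta}\delta(1-\Pi)$. Hence

$$\Omega^{-1}=1+w(a-\mu^2-\mathcal E), \tag{6.1}$$

where

$$w=\frac{(1-16\theta\ell)(2\ell-1)}{16q\theta}\asymp\frac\ell\theta,\qquad\mathcal E=\ell(\ell-1)\sum_jH_j^2\gamma(z_j).$$

Furthermore,

$$D=\ell^{-1}(X_j^\pm-1)\Omega^2\cdot\Omega^{-2}\cdot(1-(\ell-1)D). \tag{6.2}$$

Suppose that

$$w\mu^2=O(1),\qquad[w\mathcal E]=O(1),\qquad[\ell D]=O(1). \tag{6.3}$$

Then (6.1) gives $[\Omega^{-1}]=O(1)$. By (6.2) and Lemma 6.1,

$$[D]=O(\sqrt\delta/\ell)=O\big(\sqrt{\theta/\ell}\big). \tag{6.4}$$

We now iterate this implication. Put $s=2\varepsilon/(1+\varepsilon)\in(0,1)$, so that $\theta^s=\theta^2/\mu^2$. Define $\ell_k$ by $\theta\ell_k=\theta^{(2/3)^k}$, and let $n$ be the last index with $(2/3)^n\ge s$. For $k\le n$ and $\ell=\ell_k$, we have $\theta\ell\to0$ and $w\mu^2=O(1)$.

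For $\ell_0=1$ we have $\mathcal E=0$, so (6.3) holds. Suppose that (6.4) has been proved for $\ell_k$. Since $H_j=(z_j-1)(z_j^{-1}-1)$, every $\ell\geq 1$ with $\theta\ell\le1/32$ then satisfies

$$[w\mathcal E]=O\!\left(\frac{(\theta\ell)^3}{(\theta\ell_k)^2}\right),\qquad[\ell D]=O\!\left(\frac{\theta\ell}{(\theta\ell_k)^{1/2}}\right). \tag{6.5}$$

Both bounds are $O(1)$ for $\ell=\ell_{k+1}$. After $n$ steps, therefore, (6.4) holds for $\ell_n$.

Finally, by continuity, we can choose $\ell\asymp\theta/\mu^2$ such that $w\mu^2=1$. Then $\theta\ell\asymp\theta^s$, and (6.1) becomes

$$1=\Omega\,(wa-w\mathcal E).$$

The function $\Omega$ has gain $4$. So (6.5) with $k=n$ gives

$$[1]=O\big(\theta^{\,3(s-(2/3)^{n+1})}\big).$$

The exponent is positive by the choice of $n$, which proves the theorem. ∎

We close with three remarks.

**Remark 6.1.** By (2.5), the exponent $1+\varepsilon$ in Theorem 6.1 cannot be replaced by a number less than one. We have not determined whether bounded memory allows $\varepsilon=0$. For $d\ge2$ and small $\mu$, Theorem 4.1 shows that these methods are not safe. They fail to converge for some schedule if the members of each pair are treated as separate components.

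**Remark 6.2.** Theorem 4.1 extends to coefficients of period $q$ in each direction, on grids with $q\mid N$. Running all $q^d$ translates side by side gives a stencil method with $mq^d$ registers and the same spectrum, and safety is preserved. This covers stationary multicolour and overlapping multisplitting schemes with a fixed periodic pattern. Linearity, stationarity, periodicity and exact consistency are hypotheses of the lower bound. It makes no assertion about multilevel hierarchies, or about methods that rely on a bound for the delays.

**Remark 6.3.** The constants in Sections 5 and 6 are large and have not been optimized. The constructions establish the orders of memory and speed; we make no claim about their performance on grids of practical size.

## References

[1] Z.Z. Bai, A new generalized asynchronous parallel multisplitting iteration method, *J. Comput. Math.*, **17** (1999), 449–456.

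[2] D.P. Bertsekas, J.N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.

[3] W.D. Brownawell, D.W. Masser, Vanishing sums in function fields, *Math. Proc. Cambridge Philos. Soc.*, **100** (1986), 427–434.

[4] R. Bru, L. Elsner, M. Neumann, Models of parallel chaotic iteration methods, *Linear Algebra Appl.*, **103** (1988), 175–192.

[5] D. Chazan, W. Miranker, Chaotic relaxation, *Linear Algebra Appl.*, **2** (1969), 199–222.

[6] F. Chen, L. Lovász, I. Pak, Lifting Markov chains to speed up mixing, *Proc. 31st ACM Symposium on Theory of Computing*, 1999, 275–281.

[7] E. Chow, A. Frommer, D.B. Szyld, Asynchronous Richardson iterations: theory and practice, *Numer. Algorithms*, **87** (2021), 1635–1651.

[8] E.B. Davies, B. Simon, Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle, *J. Approx. Theory*, **141** (2006), 189–213.

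[9] P. Diaconis, S. Holmes, R.M. Neal, Analysis of a nonreversible Markov chain sampler, *Ann. Appl. Probab.*, **10** (2000), 726–752.

[10] J. Douglas, H.H. Rachford, On the numerical solution of heat conduction problems in two and three space variables, *Trans. Amer. Math. Soc.*, **82** (1956), 421–439.

[11] A. Frommer, D.B. Szyld, On asynchronous iterations, *J. Comput. Appl. Math.*, **123** (2000), 201–216.

[12] G.H. Golub, R.S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, *Numer. Math.*, **3** (1961), 147–168.

[13] P. Li, S.T. Yau, On the parabolic kernel of the Schrödinger operator, *Acta Math.*, **156** (1986), 153–201.

[14] E. Pond, Y. Zhao, M. Hale, A distributed asynchronous generalized momentum algorithm without delay bounds, arXiv:2508.08218, 2025.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

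[16] P. Rebeschini, S. Tatikonda, Accelerated consensus via min-sum splitting, arXiv:1706.03807, 2017.

[17] Y.F. Su, Generalized multisplitting asynchronous iteration, *Linear Algebra Appl.*, **235** (1996), 77–92.

[18] J.F. Voloch, Diagonal equations over function fields, *Bol. Soc. Brasil. Mat.*, **16** (1985), 29–39.
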